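# Counting Pairings: An Elementary Proof of the Generative Leap Bound for Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damian, Lee and Bruna proved that an iterated Hermite kernel U-statistic recovers the index space of any Gaussian multi-index model to accuracy $\epsilon$ from $O(d^{k^\star/2}/\epsilon+d/\epsilon^2)$ samples, where $k^\star$ is the generative leap exponent. We give a short, self-contained proof of this theorem. We write the Hermite tensor as a conditional expectation of a product of independent Gaussian vectors, bound one scalar moment by counting pairings, and take a union bound over a net. The proof uses no matrix concentration inequality, hypercontractivity or truncation. It also improves the failure probability from $\exp(-d^c)$ to $e^{-d}$.

## 1 Introduction

This paper concerns the following model.

**Definition 1.** A pair $(X,Y)\in\mathbb R^d\times\mathbb R$ is a *Gaussian multi-index model* with index space $U^\star$ if $X\sim N(0,I_d)$, the law of $Y$ given $X$ is a function of the projection of $X$ onto $U^\star$, and no proper subspace of $U^\star$ has this property.

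Let $r=\dim U^\star$, and let $\mathsf P$ be the joint law of $Y$ and the $r$ relevant coordinates of $X$. Both stay fixed as $d$ grows. The task is to estimate $U^\star$ from $n$ independent samples.

Damian, Lee and Bruna [DLB25] attach to $\mathsf P$ an integer $k^\star$, the generative leap exponent. Their Main Result [DLB25, Theorem 3] says that a sequential spectral method reaches accuracy $\epsilon$ once $n\gtrsim d^{k^\star/2}/\epsilon+d/\epsilon^2$, with no logarithmic factor. They also prove a low-degree lower bound, which is a separate theorem and is not revisited here.

The hard part of the Main Result is to bound the fluctuations of a matrix U-statistic in operator norm. The original proof decouples the statistic and then applies, twice, a matrix inequality derived from the universality and intrinsic freeness theorems of [BvH24, BBvH23]. It verifies the hypotheses by truncation, hypercontractivity and a low-degree bound on a likelihood ratio. Tensors of order one and two require a second proof.

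We show that the textbook net argument suffices. It requires a moment of order $2d$ of a scalar quadratic form, and we bound that moment directly. The only probabilistic tools beyond the inequalities of Jensen, Hölder and Markov are symmetrization and Wick's formula. No result of [DLB25] is used.

**Related Works.** The leap decomposition, the estimator and the induction over leaps are from [DLB25], which builds on the single-index theory of [DPVLB24]. Lemmas 1 and 4 below are versions of Lemmas 3 and 4 of [DLB25] and rest on the same ideas. What is new is the proof of the concentration bound, Theorem 2.

Tensor unfolding goes back to [MR14]. Unfolding with the diagonal removed also appears in [JKMS25] for single-index models. The closest later work is [LM26], which extends the approach to spherically symmetric inputs. Its tools include harmonic analysis on the orthogonal group, hypercontractivity and a matrix concentration inequality. We know of no earlier proof of the Main Result that avoids matrix concentration.

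**Gaussian chaos and U-statistics.** Replacing a Hermite polynomial by a product of independent Gaussians is a classical decoupling device [Kwa87, dlPG99]. A scalar version was recently used for norm bounds in [XFQT26, Theorem 7.2]. Averaging a U-statistic over splittings of the sample, and separating its linear and degenerate parts, are ideas of Hoeffding [Hoe48, Hoe63]. General moment inequalities for degenerate U-statistics are given in [GLZ00], but we will not need them.

**Notation.** We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L^p$ norm. The orthogonal projection onto $S$ is $\Pi_S$, and $\mathsf d(S,T)=\|\Pi_S-\Pi_T\|\le1$. For a tensor $F$, the contraction of its first index with $v$ is $F[v]$.

The normalized Hermite tensor is $\mathbf h_k=(-1)^k\nabla^k\gamma_d/(\sqrt{k!}\,\gamma_d)$, where $\gamma_d$ is the standard Gaussian density. In any orthonormal basis, an entry of $\mathbf h_k(x)$ in which each index $c$ occurs $a_c$ times equals $\prod_c \mathrm{He}_{a_c}(x_c)/\sqrt{k!}$. The Hermite tensor of a subspace $T$ is $\mathbf h_k^T=\Pi_T^{\otimes k}\mathbf h_k$. It depends only on $\Pi_Tx$, and $\mathbb E|\mathbf h^T_k(X)|^2\le(\dim T)^k$ because each entry has second moment at most one. We choose coordinates in which $U^\star=\mathbb R^r\subseteq\mathbb R^d$.

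**Paper outline.** Section 2 recalls the leap decomposition. Section 3 describes the estimator and states the results. Appendix A contains all the proofs.

## 2 The Leap Decomposition

The definitions in this section are those of [DLB25]. For a subspace $S\subsetneq U^\star$, let
$$\zeta_{k,S}=\mathbb E\big[\mathbf h_k^{U^\star\cap S^\perp}(X)\,\big|\,Y,\Pi_SX\big],\qquad \Lambda_k(S)=\mathbb E[\zeta_{k,S}\otimes\zeta_{k,S}].$$
The span of $\Lambda_k(S)$ is the column space of its unfolding along the first index. Thus
$$v\perp\operatorname{span}\Lambda_k(S)\iff \zeta_{k,S}[v]=0\ \text{ almost surely}.\tag{1}$$

Let $k(S)$ be the least $k\ge1$ with $\zeta_{k,S}\neq0$. It is finite. Otherwise the component of $X$ in $U^\star\cap S^\perp$ would have standard Gaussian moments given $(Y,\Pi_SX)$. It would then be independent of that pair, contradicting the minimality of $U^\star$.

**Definition 2 (Generative Leap Exponent).** Starting from $S_0=\{0\}$, set
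$$k_\ell=k(S_{\ell-1}),\qquad S_\ell=S_{\ell-1}\oplus\operatorname{span}\Lambda_{k_\ell}(S_{\ell-1}),\qquad s_\ell=\dim S_\ell-\dim S_{\ell-1}.$$
The sequence reaches $S_L=U^\star$ after $L\le r$ steps, and $k^\star=\max_\ell k_\ell$.

## 3 Upper Bound via a Scalar Moment

Let $\phi(x)$ be $\mathbf h_k(x)$ reshaped as a $d\times d^{k-1}$ matrix. Given a kernel $K$ on the labels, the statistic of [DLB25] is
$$U_n=\frac1{n(n-1)}\sum_{i\ne j}K(y_i,y_j)\,\phi(x_i)\phi(x_j)^\top .$$
For a $d\times s$ matrix $B$, let $U_n^B$ be the same statistic with the augmented labels $(y_i,B^\top x_i)$, and let $M(B)=\mathbb E\,U_n^B$.

Leap $\ell$ uses a kernel $K_\ell$ on $\mathbb R^{1+\dim S_{\ell-1}}$. We keep the hypotheses under which the Main Result is proved in [DLB25], namely those of its Lemma 3, Theorem 2 and Lemma 4. The Gaussian RBF kernel satisfies them.

**Assumption.** Each $K_\ell$ is symmetric and Lipschitz, with $|K_\ell|\le1$. It is also integrally strictly positive definite: $\iint K_\ell\,d\mu\,d\mu>0$ for every finite nonzero signed Borel measure $\mu$.

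If the labels are augmented with the correct subspace, the expected statistic identifies the next one.

**Lemma 1 (Population Spectrum).** Take $k=k_\ell$ and $K=K_\ell$. There is $c=c(\mathsf P,K)>0$ with the following property. If $A$ is a $d\times\dim S_{\ell-1}$ matrix with range $S_{\ell-1}$ and singular values in $[\frac12,1]$, then $M(A)$ has range $S_\ell$ and $M(A)\succeq c\,\Pi_{S_\ell}$.

The next theorem controls the noise.

**Theorem 2 (Concentration).** Let $x\sim N(0,I_d)$, and let $y$ be a random vector whose law given $x$ depends only on $\Pi_Tx$, where $\dim T\le\rho$. Let $K$ be symmetric and measurable, with $|K|\le1$. If $n\ge2\max(d,d^{k/2})$, then with probability at least $1-e^{-2d}$,
$$\|U_n-\mathbb EU_n\|\le C(k,\rho)\left(\frac{d^{k/2}}n+\sqrt{\frac dn}\right).$$

A net argument may look unpromising, since it needs moments of order $p\asymp d$ and Hermite tensors have heavy tails. However, the heavy tails enter the $p$-th moment only through the ratio $p^{k/2}/n$. At $p\asymp d$ this is exactly the error that the theorem allows.

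The ratio comes from the following count. Let $p$ be even. For a tuple $\mathbf i\in[m]^p$ and a pairing $\pi$ of $[p]$, write $\mathbf i\sim\pi$ if $\mathbf i$ is constant on each pair. Let $N(\mathbf i)$ be the number of pairings $\pi$ with $\mathbf i\sim\pi$. Call $\mathbf i$ *even* if each value $c$ occurs in it an even number $a_c$ of times. Then $N(\mathbf i)=\prod_c(a_c-1)!!$ for even tuples, and $N(\mathbf i)=0$ otherwise.

**Lemma 3 (Weighted Count).** For every pairing $\pi$ of $[p]$ and every $\alpha\in\{0\}\cup[1,\infty)$,
$$\sum_{\mathbf i\in[m]^p:\ \mathbf i\sim\pi}N(\mathbf i)^\alpha\le(m+p^\alpha)^{p/2}.$$

### 3.1 From One Leap to the Next

**Algorithm 1** ([DLB25, Algorithm 2]). The input is the sample and $(k_\ell,s_\ell,K_\ell)_{\ell\le L}$. Set $\hat S_0=\{0\}$. For $\ell=1,\dots,L$:

1. Let the columns of $B$ be an orthonormal basis of $\hat S_{\ell-1}$.
2. From $\lfloor n/L\rfloor$ fresh samples, form $\hat U=U^B_{\lfloor n/L\rfloor}$ with $k=k_\ell$ and $K=K_\ell$.
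3. Obtain $\hat S_\ell$ by adjoining to $\hat S_{\ell-1}$ the top $s_\ell$ eigenvectors of the compression of $\hat U$ to $\hat S_{\ell-1}^\perp$.

The output is $\hat S_L$.

An error made at one stage changes the next expected statistic by at most a constant multiple of that error.

**Lemma 4 (Stability).** Let $A,B$ be $d\times s$ matrices with $s\le r$ and $\operatorname{range}A\subseteq U^\star$. Then
$$\|M(A)\|\le(2r)^k,\qquad\|M(A)-M(B)\|\le(2r)^{k+1}\operatorname{Lip}(K)\,\|A-B\|.$$

Together these statements give the theorem of [DLB25], with exponent $c=1$ in its failure probability $\exp(-d^c)$.

**Theorem 5 (Main Result).** For every model $\mathsf P$ there is a constant $C$, depending only on $\mathsf P$ and the kernels, such that the following holds for all $d\ge r$ and $\epsilon\in(0,1]$. If
$$n\ge C\left[\frac{d^{k^\star/2}}\epsilon+\frac d{\epsilon^2}\right],$$
then $\mathsf d(\hat S_L,U^\star)\le\epsilon$ with probability at least $1-e^{-d}$.

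**Remark.** The pseudocode of [DLB25] leaves implicit that the adjoined directions must be new. Some convention is needed, because by Lemma 1 the old directions also carry nonzero eigenvalues. Step 3 is one such convention. Another is to let $\hat S_\ell$ be the span of the top $\dim S_\ell$ eigenvectors of $\hat U$ itself. The proof covers both.

## 4 Conclusions

The sample complexity $d^{1\vee k^\star/2}$ follows from one scalar moment bound, and that bound follows from a count of pairings. The concentration step uses only the symmetry and boundedness of the kernel. Positive definiteness is needed only to produce a signal, and Lipschitz continuity only to pass between leaps. As in [DLB25], the spectral gap comes from compactness, so the dependence of $C$ on $\mathsf P$ is not explicit.

## References

- [BBvH23] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.
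- [BvH24] T. Brailovskaya, R. van Handel. Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*, 2024.
- [DK70] C. Davis, W. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 1970.
- [DLB25] A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
- [dlPG99] V. de la Peña, E. Giné. *Decoupling: From Dependence to Independence.* Springer, 1999.
- [DPVLB24] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. *COLT*, 2024.
- [GLZ00] E. Giné, R. Latała, J. Zinn. Exponential and moment inequalities for U-statistics. arXiv:math/0003228.
- [Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
- [Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.
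- [JKMS25] N. Joshi, H. Koubbi, T. Misiakiewicz, N. Srebro. Learning single-index models via harmonic decomposition. arXiv:2506.09887.
- [Kwa87] S. Kwapień. Decoupling inequalities for polynomial chaos. *Ann. Probab.*, 1987.
- [LM26] H. Latourelle-Vigeant, T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
- [MR14] A. Montanari, E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
- [Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- [XFQT26] H. Xu, S. Fu, Y. Qiao, D. Tao. Sharp norms from finite structure: graph matrices and structured chaoses. arXiv:2609.14266.

## A Proofs of Section 3

We use four textbook facts. For the first two, see [Ver18, Chapters 4 and 6].

- **Nets.** The unit sphere of $\mathbb R^d$ has a subset $\mathcal N$ of size at most $9^d$ such that $\|J\|\le2\max_{v\in\mathcal N}|v^\top Jv|$ for every symmetric $J$.
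- **Symmetrization.** For independent variables $\xi_i$ and independent uniform signs $\varepsilon_i$, we have $\|\sum_i(\xi_i-\mathbb E\xi_i)\|_p\le2\|\sum_i\varepsilon_i\xi_i\|_p$.
- **Wick's formula.** For independent standard Gaussian vectors $G^1,\dots,G^m$, we have $\mathbb E\prod_{t\le p}G^{i_t}_{c_t}=\#\{\pi:\mathbf i\sim\pi,\ \mathbf c\sim\pi\}$.
- **Subspace distance.** If $\dim E=\dim\hat E$, then $\mathsf d(E,\hat E)=\|\Pi_{E^\perp}\Pi_{\hat E}\|$.

Recall also that, for even $p$, the set $[p]$ has $(p-1)!!\le p^{p/2}$ pairings, and $g\sim N(0,I_d)$ satisfies $\mathbb E|g|^p=d(d+2)\cdots(d+p-2)\le(d+p)^{p/2}$. A tilde denotes an independent copy.

### Proof of Lemma 1

Put $S=S_{\ell-1}$. The label $\bar Y=(Y,A^\top X)$ generates the same $\sigma$-field as $(Y,\Pi_SX)$. Work in an orthonormal basis adapted to $S\subseteq U^\star\subseteq\mathbb R^d$.

An entry of $\mathbf h_k(X)$ with an index outside $U^\star$ has conditional mean zero given $\bar Y$, by independence. So does an entry with exactly $j$ indices in $U^\star\cap S^\perp$ for some $0<j<k$, because $\zeta_{j,S}=0$. Hence
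$$F:=\mathbb E[\mathbf h_k(X)\mid\bar Y]=\mathbf h_k^S(X)+\zeta_{k,S},\qquad v^\top M(A)v=\mathbb E\big[K(\bar Y,\tilde{\bar Y})\,\langle F[v],\tilde F[v]\rangle\big].\tag{2}$$
Each entry $f(\bar Y)$ of $F[v]$ contributes $\iint K\,d\mu\,d\mu$, with $d\mu=f\,d\mathbb P_{\bar Y}$. So $v^\top M(A)v\ge0$, with equality exactly when $F[v]=0$ almost surely.

The two summands of $F[v]$ are orthogonal in $L^2$, since $\mathbb E[\zeta_{k,S}\mid\Pi_SX]=0$. The first vanishes exactly when $v\perp S$, as one sees by contracting its remaining indices with $\Pi_Sv$. The second vanishes exactly when $v\perp\operatorname{span}\Lambda_k(S)$, by (1). Thus $M(A)$ is positive semidefinite with kernel $S_\ell^\perp$.

For unit $v\in S_\ell$, the quadratic form in (2) is therefore positive. It is continuous in $(A,v)$ and involves only $\mathsf P$, $K$ and the first $r$ rows of $A$ and $v$. These range over a compact set that does not depend on $d$. Let $c$ be the minimum. ∎

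### Proof of Theorem 2

Fix a unit vector $v$ and an even $p\ge2$. Put $P=\Pi_T$ and $m=\lfloor n/2\rfloor$.

**Step 1: replace the Hermite tensor by a product.** Generate a sample as follows. Draw independent $g_1,\dots,g_k\sim N(0,I_d)$, set $x=(g_1+\dots+g_k)/\sqrt k$, and draw $y$ from its conditional law given $Px$. Write $w=(g_1,\dots,g_k,y)$.

For smooth compactly supported $f$, one Gaussian integration by parts in each $g_l$ gives
$$\mathbb E[f(x)\,g_1\otimes\dots\otimes g_k]=k^{-k/2}\,\mathbb E\nabla^kf(x)=k^{-k/2}\sqrt{k!}\;\mathbb E[f(x)\mathbf h_k(x)].$$
Since $y$ is independent of the $g_l$ given $x$, it follows that
$$\mathbf h_k(x)=\sqrt{k^k/k!}\;\mathbb E[g_1\otimes\dots\otimes g_k\mid x,y].$$
Define
$$H(w,\tilde w)=K(y,\tilde y)\,\langle g_1,v\rangle\langle\tilde g_1,v\rangle\prod_{l=2}^k\langle g_l,\tilde g_l\rangle,\qquad V=\frac1{n(n-1)}\sum_{i\ne j}H(w_i,w_j).$$
Then $v^\top U_nv=(k^k/k!)\,\mathbb E[V\mid(x_i,y_i)_{i\le n}]$. By Jensen's inequality,
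$$\|v^\top(U_n-\mathbb EU_n)v\|_p\le e^k\,\|V-\mathbb EV\|_p.\tag{3}$$

**Step 2: split the sample and insert signs.** The variable $V$ is the average, over all orderings of the sample, of
$$V_0=\frac1{m^2}\sum_{i,j\le m}H(w_i,\tilde w_j),\qquad\tilde w_j:=w_{m+j}.$$
So $\|V-\mathbb EV\|_p\le\|V_0-\mathbb EV_0\|_p$. Let $\mathbb E_1$ integrate over the $w_i$, $i\le m$, and let $\mathbb E_2$ integrate over the $\tilde w_j$. Apply the identity
$$I-\mathbb E_1\mathbb E_2=(I-\mathbb E_1)\mathbb E_2+\mathbb E_1(I-\mathbb E_2)+(I-\mathbb E_1)(I-\mathbb E_2)$$
to $V_0$. Symmetrize each of the first two terms. Symmetrize the third once in each half, conditionally on the other half. With $\bar H(w)=\mathbb E_{\tilde w}H(w,\tilde w)$, this gives
$$\|V-\mathbb EV\|_p\le\frac4m\|V_1\|_p+\frac4{m^2}\|V_2\|_p,\tag{4}$$
where
$$V_1=\sum_{i\le m}\varepsilon_i\bar H(w_i),\qquad V_2=\sum_{i,j\le m}\varepsilon_i\tilde\varepsilon_jH(w_i,\tilde w_j).$$
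When we expand the $p$-th moment of either sum, the signs remove every index tuple that is not even.

**Step 3: the linear term.** In $\bar H(w)$, first integrate out $(I-P)\tilde g_l$ for $l\ge2$. These vectors are independent of everything else, so $\langle g_l,\tilde g_l\rangle$ becomes $\langle Pg_l,\tilde g_l\rangle$. Now $|K|\le1$ and the independence of $\tilde g_1,\dots,\tilde g_k$ give
$$|\bar H(w)|\le|\langle g_1,v\rangle|\prod_{l=2}^k|Pg_l|.$$
For even $a$ we have $\mathbb E\langle g_1,v\rangle^a=(a-1)!!$ and, by convexity, $\mathbb E|Pg_l|^a\le\rho^{a/2}(a-1)!!$. Therefore
$$\mathbb EV_1^p\le\rho^{(k-1)p/2}\sum_{\mathbf i}N(\mathbf i)^k=\rho^{(k-1)p/2}\sum_\pi\sum_{\mathbf i\sim\pi}N(\mathbf i)^{k-1}.$$
Lemma 3 with $\alpha=k-1$ yields
$$\|V_1\|_p\le\rho^{(k-1)/2}\sqrt{pm+p^k}.\tag{5}$$

**Step 4: the quadratic term.** If $k=1$, then $|K|\le1$ gives $\mathbb EV_2^p\le(\sum_{\mathbf i}N(\mathbf i))^2\le(pm)^p$. Now let $k\ge2$.

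Write the identity matrix as $I-P$ plus at most $\rho$ rank-one orthogonal projections. This splits $V_2$ into at most $\rho+1$ sums $V_R$, one for each projection $R$. In $V_R$, the last factor of $H$ is replaced by $\langle Rg_k,R\tilde g_k\rangle$. Write $g_l^i$ and $\tilde g_l^j$ for the Gaussian vectors in $w_i$ and $\tilde w_j$. Then
$$\mathbb EV_R^p=\sum_{\mathbf i,\mathbf j\text{ even}}\mathbb E\Big[F_1\cdots F_k\prod_{t\le p}K(y_{i_t},\tilde y_{j_t})\Big],\tag{6}$$
where $F_1,\dots,F_k$ are the independent random variables
$$F_1=\prod_t\langle g_1^{i_t},v\rangle\langle\tilde g_1^{j_t},v\rangle,\qquad F_l=\prod_t\langle g_l^{i_t},\tilde g_l^{j_t}\rangle\quad(1<l<k),\qquad F_k=\prod_t\langle Rg_k^{i_t},R\tilde g_k^{j_t}\rangle.$$

*The first factor.* Since the tuples are even, $\mathbb E|F_1|=N(\mathbf i)N(\mathbf j)$.

*The middle factors.* For a standard Gaussian vector $g$ and an even number $a$ of fixed vectors $u_t$, Hölder's inequality gives $\mathbb E\prod_t|\langle g,u_t\rangle|\le(a-1)!!\prod_t|u_t|$. Apply this to each $g_l^i$ with the $\tilde g_l^j$ held fixed, and then use Hölder's inequality again:
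$$\mathbb E|F_l|\le N(\mathbf i)\,\mathbb E\prod_t|\tilde g_l^{j_t}|\le N(\mathbf i)\,(d+p)^{p/2}.$$
The same bound holds with $\mathbf j$ in place of $\mathbf i$. Taking the geometric mean,
$$\mathbb E|F_l|\le\sqrt{N(\mathbf i)N(\mathbf j)}\;(d+p)^{p/2}.$$

*The last factor.* Here we do not take absolute values. Expand the inner products in an orthonormal basis of the range of $R$. Wick's formula gives
$$\mathbb EF_k=\sum_{\pi,\sigma:\ \mathbf i\sim\pi,\ \mathbf j\sim\sigma}\omega(\pi,\sigma),\qquad\omega(\pi,\sigma):=\#\{\mathbf c\in[\operatorname{rank}R]^p:\mathbf c\sim\pi,\ \mathbf c\sim\sigma\}.$$
In particular $\mathbb EF_k\ge0$. We need only the total of the weights $\omega$, which is this same formula for constant tuples $\mathbf i,\mathbf j$:
$$\sum_{\pi,\sigma}\omega(\pi,\sigma)=\mathbb E\langle Rg,R\tilde g\rangle^p=(p-1)!!\;\mathbb E|Rg|^p\le p^{p/2}(d+p)^{p/2}.$$

*Removing the labels.* Each term of (6) is at most $\mathbb E|F_1|\cdots\mathbb E|F_{k-1}|\cdot\mathbb EF_k$. Indeed, if $R$ has rank one, then $F_k$ is a product of even powers, so $|F_k|=F_k$ and it suffices to use $|K|\le1$. If $R=I-P$, then $F_k$ is independent of the labels and $F_1,\dots,F_{k-1}$ jointly. In that case we factor out $\mathbb EF_k\ge0$ before using $|K|\le1$.

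Combine these bounds, and sum over the tuples before the pairings. Lemma 3 with $\alpha=k/2$ gives
$$\begin{aligned}\mathbb EV_R^p&\le(d+p)^{(k-2)p/2}\sum_{\pi,\sigma}\omega(\pi,\sigma)\sum_{\mathbf i\sim\pi}N(\mathbf i)^{k/2}\sum_{\mathbf j\sim\sigma}N(\mathbf j)^{k/2}\\&\le p^{p/2}\,(d+p)^{(k-1)p/2}\,(m+p^{k/2})^p.\end{aligned}$$
By the triangle inequality over $R$,
$$\|V_2\|_p\le(\rho+1)\,\sqrt p\,(d+p)^{(k-1)/2}\,(m+p^{k/2}).\tag{7}$$

**Step 5: the net.** Take $p=2d$ and put $\delta=d^{k/2}/n+\sqrt{d/n}$. Implicit constants now depend only on $k$ and $\rho$.

By (5), $\|V_1\|_p/m\lesssim\delta$. For $k\ge2$, (7) and $n\ge d^{k/2}$ give $\|V_2\|_p/m^2\lesssim d^{k/2}/n\le\delta$. For $k=1$ we have $\|V_2\|_p/m^2\lesssim d/n\le\delta$. So (3) and (4) give
$$\|v^\top(U_n-\mathbb EU_n)v\|_{2d}\le C\delta.$$
By Markov's inequality, $|v^\top(U_n-\mathbb EU_n)v|$ exceeds $9C\delta$ with probability at most $81^{-d}$. A union bound over $\mathcal N$ shows that $\|U_n-\mathbb EU_n\|\le18C\delta$, except with probability at most $9^{-d}\le e^{-2d}$. ∎

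### Proof of Lemma 3

Build $\mathbf i\sim\pi$ by assigning a value to one pair of $\pi$ at a time. Suppose each value $c$ occupies $a_c$ positions so far. Giving the value $c$ to the next pair multiplies $\prod_b(a_b-1)!!$ by $a_c+1$.

The function $a\mapsto(1+a)^\alpha-1$ is convex and vanishes at $0$, so it is superadditive on $[0,\infty)$. Hence
$$\sum_{c=1}^m(1+a_c)^\alpha\le m-1+\Big(1+\sum_ca_c\Big)^\alpha\le m+p^\alpha.$$
Each of the $p/2$ steps therefore multiplies the total weight by at most $m+p^\alpha$. ∎

### Proof of Lemma 4

Let $T=U^\star+\operatorname{range}B$, so that $\dim T\le2r$. Let $\Delta$ be any bounded function of $(Y,\Pi_TX,\tilde Y,\Pi_T\tilde X)$. Since $\mathbb E[\mathbf h_k(X)\mid Y,\Pi_TX]=\mathbf h_k^T(X)$, the Cauchy–Schwarz inequality gives
$$\big\|\mathbb E[\Delta\,\phi(X)\phi(\tilde X)^\top]\big\|\le\mathbb E\big[|\Delta|\,|\mathbf h_k^T(X)|\,|\mathbf h_k^T(\tilde X)|\big]\le(2r)^k\|\Delta\|_2.$$
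For the first claim, let $\Delta$ be the kernel factor in $M(A)$. For the second, let $\Delta$ be the difference of the kernel factors in $M(A)$ and $M(B)$. Then
$$\|\Delta\|_2^2\le2\operatorname{Lip}(K)^2\,\mathbb E|(A-B)^\top X|^2\le2r\operatorname{Lip}(K)^2\|A-B\|^2,$$
which proves the second claim. ∎

### Proof of Theorem 5

Put $\delta=d^{k^\star/2}/n+\sqrt{d/n}$ and $e_\ell=\mathsf d(\hat S_\ell,S_\ell)$. The constants $C_1,\dots,C_4$ below depend only on $\mathsf P$ and the kernels. Take $C\ge4r$, so that every batch is large enough for Theorem 2.

At stage $\ell$, condition on the earlier batches, which fixes $B$. Theorem 2 applies to the augmented labels with $T=U^\star+\operatorname{range}B$ and $\rho=2r$. Hence, except with probability at most $Le^{-2d}\le e^{-d}$, we have $\|\hat U-M(B)\|\le C_1\delta$ at every stage. On this event we claim that
$$e_\ell\le C_2\,(e_{\ell-1}+\delta).\tag{8}$$

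Since $e_\ell\le1$, we may assume that $e_{\ell-1}\le\frac12$. Set $A=\Pi_{S_{\ell-1}}B$. Then $\|A-B\|\le e_{\ell-1}$, so the singular values of $A$ lie in $[\frac12,1]$ and its range is $S_{\ell-1}$. Define
$$Q=I-\Pi_{S_{\ell-1}},\qquad\hat Q=I-\Pi_{\hat S_{\ell-1}},\qquad J=QM(A)Q,\qquad\hat J=\hat Q\hat U\hat Q.$$
By Lemma 1, $J$ has range $E=S_\ell\cap S_{\ell-1}^\perp$, of dimension $s_\ell$, and $J\succeq c\,\Pi_E$. By Lemma 4,
$$\eta:=\|\hat J-J\|\le\|\hat U-M(B)\|+\|M(B)-M(A)\|+2e_{\ell-1}\|M(A)\|\le C_3\,(e_{\ell-1}+\delta).$$
If $\eta>c/2$, then (8) again follows from $e_\ell\le1$.

Otherwise we argue as in the Davis–Kahan theorem [DK70]. By the min-max principle, the top $s_\ell$ eigenvalues of $\hat J$ are at least $c/2$. Being positive, they are also the top eigenvalues of the compression in step 3 of the algorithm. Let the columns of $W$ be the orthonormal eigenvectors chosen there, so that $\hat JW=WD$ with $D$ diagonal and $D\succeq(c/2)I$. Since $\Pi_{E^\perp}J=0$,
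$$\mathsf d(E,\operatorname{range}W)=\|\Pi_{E^\perp}W\|=\|\Pi_{E^\perp}(\hat J-J)WD^{-1}\|\le2\eta/c.$$
Finally, $\Pi_{\hat S_\ell}=\Pi_{\hat S_{\ell-1}}+WW^\top$ and $\Pi_{S_\ell}=\Pi_{S_{\ell-1}}+\Pi_E$. So $e_\ell\le e_{\ell-1}+2\eta/c$, which proves (8). Under the other convention in the Remark, the same argument with $Q=\hat Q=I$ and $E=S_\ell$ gives $e_\ell\le2\eta/c$ directly.

Since $e_0=0$ and $L\le r$, iterating (8) gives $e_L\le C_4\delta$. The hypothesis on $n$ gives $\delta\le(C^{-1}+C^{-1/2})\,\epsilon$. Thus $\mathsf d(\hat S_L,U^\star)\le\epsilon$ when $C$ is large enough. ∎
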